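# Logistic Regression with Independent Covariates Is Gaussian-Like up to an Entropy Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Gaussian design in dimension $p$, the logistic regression maximum likelihood estimator (MLE) exists and has excess risk $O(p/n)$ once $n\gtrsim Bp$, where $B$ is the norm of the true parameter. For designs with i.i.d. coordinates, comparable guarantees were known only up to $B=O(\sqrt p)$. Chardon, Lerasle and Mourtada asked whether generic parameter directions do better. We show that they do exponentially better, and we find the exact exponent. Let $H$ be the Shannon entropy of one coordinate. For every $h<H$ and all but an exponentially small fraction of directions, the Gaussian guarantee holds for all $B\le e^{hp}$, with no logarithmic loss. For $h>H$ it fails in most directions. For finitely supported coordinates we also determine the sample complexity beyond the threshold, on the exponential scale. It is governed by the error exponent of source coding until it becomes doubly exponential. The main tool is a local limit theorem for exponentially thin slabs that holds uniformly over all orthogonal directions.

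## 1 Introduction

Logistic regression fits $n$ observations $(y_i,x_i)\in\{0,1\}\times\mathbb R^p$ by solving
$$\underset{\beta\in\mathbb R^p}{\text{minimize}}\quad \widehat R(\beta):=\frac1n\sum_{i=1}^n\Big[\Psi(\langle x_i,\beta\rangle)-y_i\langle x_i,\beta\rangle\Big],\qquad \Psi(s)=\log(1+e^s).\tag{1.1}$$
Suppose that the data follow the logistic model with parameter $\beta^*=Bu$, where $u$ is a unit vector and $B\ge1$ is the signal strength. A strong signal makes the data nearly separable, so (1.1) may have no solution. One would like to know how many observations guarantee that a solution $\hat\beta$ exists and nearly minimizes the population risk $R$.

For a standard Gaussian design, Chardon, Lerasle and Mourtada [CLM24] gave the sharp answer. If $n\gtrsim B(p+t)$, then with probability at least $1-e^{-t}$ the MLE exists and
$$R(\hat\beta)-R(\beta^*)\lesssim\frac{p+t}{n}.\tag{1.2}$$
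They extended this, up to powers of $\log B$, to designs satisfying a small-ball condition and a two-dimensional margin condition at scale $1/B$.

For discrete designs these conditions depend on the direction $u$. Take $x$ uniform on $\{-1,1\}^p$. If $u=e_1$, the sample size must grow exponentially with $B$. For well-spread directions, the results of [CLM24] reach $B=O(\sqrt p)$. No argument based on spread alone can go further, because $u=(1,\dots,1)/\sqrt p$ with $p$ odd has $|\langle u,x\rangle|\ge1/\sqrt p$ for every $x$. Whether the conditions hold at finer scales in *generic* directions was left open in [CLM24, Section 9.4]. A natural target is the scale $1/p$, which is the accuracy of the normal approximation in a random direction [KS12].

We show that the true scale is exponentially small. Let $H\in(0,\infty]$ be the entropy of one coordinate. Our results are the following.

1. For every $h<H$, the margin condition holds at all scales down to $e^{-hp}$, outside a set of directions of measure $e^{-cp}$. This answers the question of [CLM24].
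2. In those directions, (1.2) holds for all $1\le B\le e^{hp}$ and $n\gtrsim B(p+t)$. The constants depend only on the sub-exponential norm of a coordinate.
3. For $h>H$, both statements fail in most directions. For the Bernoulli design the threshold is therefore $B=2^{(1+o(1))p}$.
4. For finitely supported coordinates, we compute the growth rate of the sample size needed for the MLE to exist, on both sides of the threshold.
5. Without label noise, every consistent halfspace recovers a generic direction with error $O(p/n+e^{-hp})$.

Section 2 fixes the notation. Section 3 reduces the analysis of the MLE to two properties of thin slabs, and Section 4 states the main theorems. Sections 5 and 6 treat stronger signals and noiseless labels, and Section 7 discusses limitations. The remaining proofs are in the appendices.

### 1.1 Related work

The existence of the MLE under Gaussian design was characterized asymptotically in [CS20]. Finite-sample bounds that track $B$ appear in [OB21, KvdG24, HM24, CLM24], and [CM26] refines the parameter error. The sharp results in this line concern Gaussian covariates. Our closest predecessor is [CLM24]. Section 3 follows its convex localization scheme and its rescaling of the direction $u$, with a curvature bound in the style of the small-ball method [KM15].

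Much is known about the single projection $\langle u,x\rangle$. Upper bounds on its small-ball probabilities at exponential scales are central in random matrix theory [RV08, Tik20, JSS21], and entropy appears as the limiting exponent in [JSS21]. For random signs, the scale $2^{-p}$ is familiar from the second-moment analysis of number partitioning [KKLO86]. Logistic regression needs more. It requires lower bounds on the joint law of $\langle u,x\rangle$ and $\langle v,x\rangle$ for *every* $v$, including vectors chosen after $u$.

Averaging over a random direction with two independent copies of $x$ goes back to work on random projections [DF84, HL93]. We apply this device to high frequencies only. At low frequencies we use an approximate form of Stein's lemma: $\mathbb E[xe^{\langle\theta,x\rangle}]$ is nearly proportional to $\theta$, coordinate by coordinate. Relations of this kind for generalized linear models were derived in [EBD16].

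## 2 Preliminaries and notation

The coordinates of $x\in\mathbb R^p$ are independent copies of a random variable $\xi$, whose law does not depend on $p$ and satisfies
$$\mathbb E\xi=m,\qquad\operatorname{Var}\xi=1,\qquad\mathbb Ee^{|\xi-m|/K}\le2 .$$
We take $m=0$ unless stated otherwise, and write $\bar x=x-m\mathbf 1$. If $\xi$ is discrete, its entropy is $H=-\sum_a\mathbb P(\xi=a)\log\mathbb P(\xi=a)$. Otherwise we set $H=\infty$. We also assume:

**(Z)** If $0$ is an atom of $\xi$, then it is an isolated point of the support.

This covers all finitely supported laws, all lattice laws and all laws with no atom at zero. Remark 4.4 explains what remains true without (Z).

The observations are i.i.d., with $\mathbb P(y=1\mid x)=\Psi'(\langle x,\beta^*\rangle)$, and $R=\mathbb E\widehat R$. We say that the MLE *exists* if (1.1) has a unique minimizer. This happens if and only if no $\beta\ne0$ satisfies $(2y_i-1)\langle x_i,\beta\rangle\ge0$ for all $i$ [AA84].

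Throughout, $\|\cdot\|$ is the Euclidean norm, $\phi$ is the standard normal density, and $\hat f(\omega)=\int f(s)e^{-i\omega s}ds$. Sets of directions are measured by the uniform probability on the sphere.

## 3 Thin slabs determine the behavior of the MLE

Labels are noisy mainly in the slab $|\langle u,x\rangle|\lesssim1/B$. Under a Gaussian design, conditioning on this slab does not affect $\langle v,x\rangle$ for $v\perp u$. The next definition keeps the two consequences of this independence that we need.

**Definition 1.** Let $\kappa\ge4$ and $0<\eta_0\le1$. A unit vector $u$ is *$(\kappa,\eta_0)$-regular* if, for every unit vector $v\perp u$,
$$\mathbb E\Big[e^{|\langle v,x\rangle|/\kappa}\,\mathbb 1\{|\langle u,x\rangle|\le\eta,\ x\ne0\}\Big]\le\kappa\eta\qquad\text{for all }\eta\ge\eta_0,\tag{R1}$$
$$\mathbb P\big(\eta/4\le\langle u,x\rangle\le\eta,\ \langle v,x\rangle\ge1/\kappa\big)\ge\eta/\kappa\qquad\text{for all }\eta\in[\eta_0,1].\tag{R2}$$

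For a Gaussian design, every direction is regular at all scales with an absolute constant $\kappa$. The point $x=0$ is excluded because it has no effect on the minimization (1.1).

The two conditions of [CLM24] at scale $\eta$ are that $\mathbb P(|\langle u,x\rangle|\le s)\le Cs$ for $s\ge\eta$, and that
$$\mathbb P\Big(|\langle u,x\rangle|\le C\eta,\ |\langle v',x\rangle|\ge C^{-1}\max\{\eta,\|u-v'\|\}\Big)\ge\eta/C\tag{3.1}$$
for all unit vectors $v'$ with $\langle u,v'\rangle\ge0$. Apart from the mass at $x=0$, the first follows from (R1). The second follows from (R2). Indeed, write $v'=au+bv$ with $a,b\ge0$ and $v\perp u$ a unit vector. Then $\|u-v'\|\le\sqrt2\,b$, and on the event in (R2) we have $\langle v',x\rangle\ge(a\eta+b)/\kappa\ge\max\{\eta,b\}/\kappa$.

**Proposition 3.1.** *For any design distribution, let $B\ge1$, let $u$ be $(\kappa,1/B)$-regular, and let $\beta^*=Bu$. There is a constant $C=C(\kappa)$ such that, if $t>0$ and $n\ge CB(p+t)$, then with probability at least $1-e^{-t}$ the MLE exists and*
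$$R(\hat\beta)-R(\beta^*)\le C\,\frac{p+t}n,\qquad\Big\|\frac{\hat\beta}{\|\hat\beta\|}-u\Big\|\le C\sqrt{\frac{p+t}{Bn}}.\tag{3.2}$$

*Proof.* Put $A=Buu^T+(I-uu^T)$, $z=Ax$ and $s=\langle x,\beta^*\rangle$. A unit vector $w=au+bv$, with $v\perp u$ a unit vector, satisfies $\langle w,z\rangle=as+b\langle v,x\rangle$. Write $e^{-|s|/2}=\int_0^\infty\frac12e^{-r/2}\mathbb 1\{|s|\le r\}dr$ and apply (R1) with $\eta=(1+r)/B$. This gives
$$\mathbb E\big[e^{-|s|+|\langle w,z\rangle|/\kappa}\mathbb 1\{x\neq0\}\big]\le\mathbb E\big[e^{-|s|/2+|\langle v,x\rangle|/\kappa}\mathbb 1\{x\ne0\}\big]\le\frac{3\kappa}B.\tag{3.3}$$

*Gradient.* Let $\gamma=\frac1n\sum_i(\Psi'(s_i)-y_i)z_i$, which has mean zero. For $j\ge2$ we have $\mathbb E[|\Psi'(s)-y|^j\mid x]\le\Psi''(s)\le e^{-|s|}$. Hence (3.3) yields
$$\mathbb E|(\Psi'(s)-y)\langle w,z\rangle|^j\le j!\,\kappa^j\cdot3\kappa/B .$$
Apply Bernstein's inequality on a $1/2$-net of the sphere with at most $5^p$ points. Since $n\ge B(p+t)$, we get $\|\gamma\|\le C_1\sqrt{(p+t)/(nB)}$ with probability at least $1-e^{-t}/2$.

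*Curvature.* Let $\Delta(s,q)=\Psi(s+q)-\Psi(s)-\Psi'(s)q$. This is nonnegative and convex in $q$, and it vanishes at $q=0$. Up to sign, every unit vector $w$ equals $au+bv$ with $a,b\ge0$. On the event in (R2) with $\eta=1/B$, we have $|s|\le1$ and $|\langle w,z\rangle|\ge a/4+b/\kappa\ge1/\kappa$. On that event, for $0<r\le1$,
$$\Delta(s,r\langle w,z\rangle)\ge\Psi''(2)\,r^2/(2\kappa^2).$$
By Lemma B.3, with probability at least $1-e^{-t}/2$, each of these events contains at least $n/(4\kappa^3B)$ observations. Therefore, for all unit $w$ and $0<r\le1$,
$$\widehat R(\beta^*+rAw)-\widehat R(\beta^*)\ge-r\|\gamma\|+c_1r^2/B .$$

*Localization.* Take $r=(2C_1/c_1)\sqrt{B(p+t)/n}$. For large $C$ we have $r\le1/(2\kappa)$, and the right side above is positive. The observations span $\mathbb R^p$ by the previous step, so $\widehat R$ is strictly convex. Its unique minimizer is thus $\hat\beta=\beta^*+r'Aw$ for some unit $w$ and some $0\le r'<r$. Using $\Delta(s,q)\le\frac12q^2e^{-|s|+|q|}$, $q^2\le8\kappa^2e^{|q|/(2\kappa)}$ and (3.3), we obtain
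$$R(\hat\beta)-R(\beta^*)=\mathbb E\,\Delta(s,r'\langle w,z\rangle)\le12\kappa^3r^2/B .$$
Finally, $\hat\beta=B(1+r'a)u+r'bv$, where $w=au+bv$. So its angle with $u$ is at most $2r/B$. ∎

The sample size requirement is optimal up to constants when $t\ge p$. By (3.3), a label disagrees with the sign of $s$ with probability at most $\min\{1/2,3\kappa/B\}$. So $\beta^*$ separates the data with probability at least $e^{-6\kappa n/B}$.

## 4 Theoretical results

We generate a uniform direction as $u=g/\|g\|$ with $g\sim\mathsf N(0,I/p)$. Let $M(\theta)=\mathbb Ee^{\langle\theta,\bar x\rangle}$. Our first theorem says that, in an exponentially thin slab, $\langle g,x\rangle$ still behaves like a normal variable independent of every orthogonal projection. We allow any mean $m$ here, since Section 5 needs it.

**Theorem 4.1.** *There is $\lambda=\lambda(K)>0$ with the following property. Let $0<h<H$ and $\varepsilon>0$. Let $f$ be real, continuous and compactly supported, with $\hat f$ integrable. Then there is $c>0$ such that, for all large $p$ and each $\eta\in[e^{-hp},1]$, with probability at least $1-e^{-cp}$ over $g$,*
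$$\sup_{\theta\perp g,\ \|\theta\|\le\lambda}\left|\frac1\eta\,\mathbb E_x\Big[f\Big(\frac{\langle g,x\rangle}\eta\Big)e^{\langle\theta,\bar x\rangle}\mathbb 1\{x\ne0\}\Big]-M(\theta)\int f(s)\,\phi\big(\eta s-m\langle g,\mathbf 1\rangle\big)\,ds\right|\le\varepsilon .$$

A Berry–Esseen bound cannot give this, because its error is polynomially small while the slab has exponentially small mass. We use the normal approximation only at frequencies $O(\sqrt p)$. At higher frequencies, the contributions of two points $x,x'$ are almost uncorrelated over $g$, unless the points are nearly collinear. Two typical points are nearly collinear with probability about $e^{-Hp}$, and such pairs contribute $O(1/\eta)$. This is how the entropy enters.

**Theorem 4.2.** *There is $\kappa=\kappa(K)$ with the following property. For every $0<h<H$ there is $c>0$ such that, for all large $p$, every direction outside a set of measure $e^{-cp}$ is $(\kappa,e^{-hp})$-regular.*

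In particular, the margin condition (3.1) holds in most directions at every polynomial scale, and far below. Combining Theorem 4.2 with Proposition 3.1 gives our main statistical result.

**Corollary 4.3.** *There is $C=C(K)$ with the following property. Let $0<h<H$, let $p$ be large, and let $u$ lie outside the exceptional set of Theorem 4.2. For all $1\le B\le e^{hp}$, $t>0$ and $n\ge CB(p+t)$, with probability at least $1-e^{-t}$, the MLE for $\beta^*=Bu$ exists and satisfies (3.2).*

The constant $c$ and the meaning of "large $p$" depend on $h$ and on the law of $\xi$. The constants $\kappa$ and $C$ depend only on $K$. If $\xi$ is not discrete, $h$ may be any positive number.

**Remark 4.4.** In the proofs of these three results, (Z) is used only through Lemma B.2(c). Without (Z), they hold for $h<\min\{H,-\log\mathbb P(\xi=0)\}$. In that range $\mathbb P(x=0)\le e^{-hp}$, so the small-ball condition holds without excluding $x=0$. Thus both conditions of [CLM24] hold at an exponentially small scale, in most directions, for *every* standardized sub-exponential law.

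The exponent $H$ cannot be improved.

**Theorem 4.5.** *Let $h>H$ and $B=e^{hp}$, and let $u$ be uniform. Then*
$$\tau(u):=\mathbb E_x\big[e^{-B|\langle u,x\rangle|}\mathbb 1\{x\ne0\}\big]$$
*satisfies $B\tau(u)\to0$ in probability. Consequently, for every fixed $C$, the following hold with probability tending to one over $u$:*

*(a) condition (3.1) fails at scale $\eta=1/B$;*

*(b) with $n=\lceil2CBp\rceil$ observations, the MLE fails to exist with probability greater than $e^{-p}$.*

Part (b) says that the conclusion of Corollary 4.3 fails at $t=p$, whatever the constant.

## 5 Sample complexity beyond the threshold

Suppose now that $\xi$ takes exactly $k$ values, and denote its law by $\mu$. Let $n_*(\beta^*)$ be the least $n$ for which the MLE exists with probability at least $1/2$. For $0\le h\le\log k$, define
$$\mathcal E(h)=\min\{\mathrm{KL}(q\,\|\,\mu):H(q)\ge h\},$$
where $q$ ranges over the laws on the support of $\mu$ and $H(q)$ is the entropy of $q$. This is the error exponent of fixed-rate source coding [CK11]. It vanishes exactly when $h\le H$. It is convex, and hence continuous on $(0,\log k)$.

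**Theorem 5.1.** *Let $\beta^*=e^{hp}u$ with $u$ uniform. As $p\to\infty$, in probability,*
$$\frac{\log n_*(\beta^*)}p\to h+\mathcal E(h)\quad\text{if }0<h<\log k,\qquad\frac{\log\log n_*(\beta^*)}p\to h-\log k\quad\text{if }h>\log k .$$

There are three regimes. For $h<H$, the slab of width $1/B$ contains typical covariate vectors, and $n_*=Be^{o(p)}$. For $H<h<\log k$, it contains only atypical vectors, and waiting for them costs an extra factor $e^{\mathcal E(h)p}$. For $h>\log k$, it contains no nonzero covariate vector, and $n_*$ is doubly exponential. The middle regime is absent exactly when $\mu$ is uniform.

## 6 Binary classification without label noise

Let $y_i=\mathbb 1\{\langle u,x_i\rangle>0\}$. Recovering $u$ is the one-bit sensing problem, without sparsity or dithering. For non-Gaussian i.i.d. measurements, the guarantee of [ALPV14] has an error floor that is a power of $\|u\|_\infty$, and hence at best polynomially small in $p$. In generic directions the floor is exponentially small.

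**Corollary 6.1.** *Let $u$ be $(\kappa,e^{-hp})$-regular, as provided by Theorem 4.2. With probability at least $1-e^{-t}$, every unit vector $\hat u$ with $(2y_i-1)\langle\hat u,x_i\rangle\ge0$ for all $i\le n$ satisfies*
$$\|\hat u-u\|\le C(\kappa)\Big(\frac{p+t}n+e^{-hp}\Big).$$

*Proof.* Let $\eta=\max\{e^{-hp},C(p+t)/n\}$, with $C$ from Lemma B.3. We may assume that $\eta\le1$. Write $\hat u=au+bv$, with $b\ge0$ and $v\perp u$ a unit vector. On the event of Lemma B.3, some observation has $0<\langle u,x_i\rangle\le\eta$ and $\langle v,x_i\rangle\le-1/\kappa$. Consistency gives $0\le a\langle u,x_i\rangle-b/\kappa$. This forces $a>0$ and $b\le\kappa\eta$, so $\|\hat u-u\|\le\sqrt2\kappa\eta$. ∎

For the Bernoulli design this floor has the optimal exponent. By a union bound, most $u$ satisfy $|\langle u,x\rangle|>2^{-p}/p$ on the whole cube. All directions within $2^{-p}p^{-3/2}$ of such a $u$ produce the same labels.

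## 7 Discussion

In a typical direction, the discreteness of an i.i.d. design does not harm logistic regression until the signal strength reaches $e^{Hp}$, the number of typical covariate vectors.

Independence cannot be replaced by isotropy, light tails and high entropy. Let $P$ be an orthogonal projection of rank $p/2$, and let $x$ be an equal mixture of $\mathsf N(0,2P)$ and $\mathsf N(0,2(I-P))$. For most $u$, both $u_1=Pu$ and $u_2=u-u_1$ have norm at least $1/2$. The unit vector $v=\frac{\|u_2\|}{\|u_1\|}u_1-\frac{\|u_1\|}{\|u_2\|}u_2$ is orthogonal to $u$ and satisfies $|\langle v,x\rangle|\le2|\langle u,x\rangle|$. So (R2) fails at a constant scale.

Two finer questions remain. We locate the threshold only up to a factor $e^{o(p)}$. Also, below the threshold we prove that order $B(p+t)$ observations are necessary only for $t\ge p$. At constant confidence our bounds are $B\lesssim n_*\lesssim Bp$.

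## Appendix A. Proof of Main Results

In this appendix $p$ is large. Unless stated otherwise, the constants $c,C>0$ may depend on the law of $\xi$ and on the fixed quantities $h,\varepsilon,f$. They never depend on $p$ or $\eta$.

### Proof of Theorem 4.1

Take $\lambda$ and $T=t_0\sqrt p/2$ from Lemma B.1. Fix $h'\in(h,H)$, and take $\mathcal A_0$, $\delta$ and $s_0$ from Lemma B.2. Let $f_\eta(s)=\eta^{-1}f(s/\eta)$. By Fourier inversion $f_\eta=\ell+\psi$, where
$$\ell(s)=\frac1{2\pi}\int_{|\omega|\le T}\hat f(\eta\omega)e^{i\omega s}d\omega,\qquad\psi(s)=\frac1{2\pi}\int_{|\omega|>T}\hat f(\eta\omega)e^{i\omega s}d\omega .$$
Both functions are real, and $|\ell|\le C\sqrt p$.

*Step 1: low frequencies.* Let $b=m\langle g,\mathbf 1\rangle$, and let $\chi_\theta$ be as in Lemma B.1. Then
$$\mathbb E_x\big[\ell(\langle g,x\rangle)e^{\langle\theta,\bar x\rangle}\big]=\frac{M(\theta)}{2\pi}\int_{|\omega|\le T}\hat f(\eta\omega)e^{i\omega b}\chi_\theta(\omega)\,d\omega,$$
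while
$$\int f(s)\phi(\eta s-b)\,ds=\frac1{2\pi}\int\hat f(\eta\omega)e^{i\omega b}e^{-\omega^2/2}d\omega .$$
We have $|\hat f|\le\|f\|_1$ and $M(\theta)\le3$. By Lemma B.1, with probability at least $1-e^{-cp}$, the first quantity is within $\varepsilon/2$ of $M(\theta)$ times the second, for all $\theta\perp g$ with $\|\theta\|\le\lambda$.

*Step 2: correlations at high frequencies.* For $x,x'\in\mathcal A_0$, let $\Gamma(x,x')=\mathbb E_g[\psi(\langle g,x\rangle)\psi(\langle g,x'\rangle)]$. The Gaussian characteristic function gives
$$|\Gamma(x,x')|\le\iint_{|\omega|,|\omega'|>T}|\hat f(\eta\omega)|\,|\hat f(\eta\omega')|\exp\Big(-\frac{\|\omega x-\omega'x'\|^2}{2p}\Big)d\omega\,d\omega' .\tag{A.1}$$
For fixed $\omega$, the expression $\|\omega x-\omega'x'\|^2/(2p)$ is a nonnegative quadratic in $\omega'$ with leading coefficient at least $1/4$. Bounding $|\hat f(\eta\omega')|$ by $\|f\|_1$ and integrating first in $\omega'$, we get
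$$|\Gamma(x,x')|\le\sqrt{4\pi}\,\|f\|_1\|\hat f\|_1/\eta .$$

Call the pair $(x,x')$ *separated* if $\|\omega x-\omega'x'\|^2\ge\delta p(\omega^2+\omega'^2)$ for all real $\omega,\omega'$. For a separated pair, (A.1) gives $|\Gamma(x,x')|\le Ce^{-\delta T^2}$.

Suppose the pair is not separated. After possibly exchanging the two points, we have $\|x-\rho x'\|^2<2\delta p$ for some $\rho\in[-1,1]$. Round $\rho$ to a multiple of $1/p$, and recall that $\|x'\|\le p$. It follows that $x$ lies in one of $2p+1$ balls of radius $2\sqrt{\delta p}$, whose centers depend only on $x'$. For independent $x,x'$, Lemma B.2(b) now yields
$$\mathbb E\big[|\Gamma(x,x')|\,\mathbb 1\{x,x'\in\mathcal A_0\}\big]\le Ce^{-\delta T^2}+Cp\,e^{-(h'-h)p}\le e^{-4c_1p}\tag{A.2}$$
for some $c_1>0$.

*Step 3: uniformity in $\theta$.* Let $\mathcal A=\mathcal A_0\cap\{\|\bar x\|\le c_1p\}$, and define the tensors
$$U_j=\mathbb E_x\big[\psi(\langle g,x\rangle)\,\bar x^{\otimes j}\,\mathbb 1_{\mathcal A}\big],\qquad j\ge0 .$$
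By (A.2), their Frobenius norms satisfy
$$\mathbb E_g\|U_j\|^2=\mathbb E\big[\langle\bar x,\bar x'\rangle^j\,\Gamma(x,x')\,\mathbb 1\{x,x'\in\mathcal A\}\big]\le(c_1p)^{2j}e^{-4c_1p}.$$
Expanding the exponential and using $\lambda\le1$, we obtain
$$\mathbb E_g\sup_{\|\theta\|\le\lambda}\Big|\mathbb E_x\big[\psi(\langle g,x\rangle)e^{\langle\theta,\bar x\rangle}\mathbb 1_{\mathcal A}\big]\Big|\le\sum_{j\ge0}\frac{\mathbb E_g\|U_j\|}{j!}\le e^{-c_1p}.\tag{A.3}$$

*Step 4: atypical points.* By Lemma B.2(a), Markov's inequality and Lemma B.2(b), we have $\mathbb P(x\notin\mathcal A)\le e^{-cp}$. Since $2\lambda\le1/K$, the Cauchy–Schwarz inequality and Lemma B.2(a) give $\mathbb E[e^{\lambda\|\bar x\|}\mathbb 1_{\mathcal A^c}]\le e^{-cp}$, with a smaller $c$.

If $\|x\|>s_0$, the density of $\langle g,x\rangle$ is at most $\sqrt p/s_0$, so $\mathbb E_g|f_\eta(\langle g,x\rangle)|\le C\sqrt p$. The points with $0<\|x\|\le s_0$ have total probability at most $e^{-h'p}$. At those points $|f_\eta|\le Ce^{hp}$ and $\|\bar x\|\le C\sqrt p$. Hence
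$$\mathbb E_g\,\mathbb E_x\Big[\big|f_\eta(\langle g,x\rangle)\mathbb 1\{x\ne0\}-\ell(\langle g,x\rangle)\big|\,e^{\lambda\|\bar x\|}\mathbb 1_{\mathcal A^c}\Big]\le e^{-cp}.\tag{A.4}$$

Since $0\notin\mathcal A$, we have the identity
$$f_\eta\mathbb 1\{x\ne0\}=\ell+\psi\mathbb 1_{\mathcal A}+\big(f_\eta\mathbb 1\{x\ne0\}-\ell\big)\mathbb 1_{\mathcal A^c},$$
with all functions evaluated at $\langle g,x\rangle$. Step 1 handles the first term. By (A.3), (A.4) and Markov's inequality, with probability at least $1-e^{-cp}$ the other two terms together contribute at most $\varepsilon/2$, uniformly in $\theta$. ∎

The next lemma turns moment generating functions into probabilities. It holds for any mean $m$.

**Lemma A.1.** *Let $0<h<H$ and $b_0\ge0$. There is $\kappa_1=\kappa_1(K,b_0)$ such that, for each $\eta\in[e^{-hp},1]$, the following holds with probability at least $1-e^{-cp}$ over $g$. If $|m\langle g,\mathbf 1\rangle|\le b_0$, then for every unit $v\perp g$ and both choices of sign,*
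$$\mathbb E_x\big[e^{\lambda|\langle v,\bar x\rangle|}\mathbb 1\{|\langle g,x\rangle|\le\eta,\ x\ne0\}\big]\le\kappa_1\eta,$$
$$\mathbb P_x\big(\eta/2\le\pm\langle g,x\rangle\le\eta,\ \langle v,\bar x\rangle\ge1/\kappa_1\big)\ge\eta/\kappa_1 .$$

*Proof.* For the first bound, apply Theorem 4.1 with $f(s)=(2-|s|)_+$, $\varepsilon=1$ and $\theta=\pm\lambda v$.

For the second, let $f$ be the tent function of height one on $[1/2,1]$, or its reflection. The integral $a=\int f(s)\phi(\eta s-m\langle g,\mathbf 1\rangle)ds$ lies between $a_0:=\phi(1+b_0)/4$ and $1/10$. Put $V=\langle v,\bar x\rangle$, and define the measure $d\nu=f_\eta(\langle g,x\rangle)\,d\mathbb P_x$. Apply Theorem 4.1 with $\varepsilon=a_0\lambda^2/64$, at $\theta=0$, $\lambda v$ and $\lambda v/2$. Since $M(\lambda v)\le3$ and $M(\lambda v/2)\ge1+\lambda^2/16$, we get
$$\int d\nu\le1,\qquad\int e^{\lambda V}d\nu\le1,\qquad\int(e^{\lambda V/2}-1)\,d\nu\ge\frac{a_0\lambda^2}{16}-2\varepsilon=2\varepsilon .$$
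Define $r>0$ by $e^{\lambda r/2}-1=\varepsilon$. Splitting the last integral at $V=r$ and using the Cauchy–Schwarz inequality, we bound it by $\varepsilon+\nu(V\ge r)^{1/2}$. So $\nu(V\ge r)\ge\varepsilon^2$. As $f\le1$, and $r,\varepsilon$ depend only on $K$ and $b_0$, the claim follows. ∎

### Proof of Theorem 4.2

Fix $h'\in(h,H)$. Apply Lemma A.1, with $h'$ in place of $h$ and with $b_0=0$, at each of the $O(p)$ powers of two in $[e^{-h'p},1]$. With probability at least $1-e^{-cp}$, all of its conclusions hold and $1/2\le\|g\|<2$. We show that $u=g/\|g\|$ is then regular.

Given $\eta\in[e^{-hp},1]$, let $\eta'$ be the power of two in $(\|g\|\eta/2,\|g\|\eta]$. Then $\eta/4\le\eta'\le1$. The event $\eta'/2\le\langle g,x\rangle\le\eta'$ implies $\eta/4\le\langle u,x\rangle\le\eta$. This gives (R2) for any $\kappa\ge4\kappa_1$.

If $\eta\le1/4$, then $|\langle u,x\rangle|\le\eta$ implies $|\langle g,x\rangle|\le2\eta'$, and $2\eta'\le4\eta\le1$. So (R1) follows from the lemma at scale $2\eta'$. If $\eta>1/4$, we use $\mathbb Ee^{\lambda|\langle v,x\rangle|}\le6\le24\eta$. Thus $\kappa=\max\{24,4\kappa_1,1/\lambda\}$ works. ∎

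Our lower bounds rest on two facts. First, a label disagrees with the sign of $\langle x,\beta^*\rangle$ with probability at most $\tau(u)$, and the MLE cannot exist without such a label. Hence
$$\mathbb P(\text{the MLE does not exist})\ge(1-\tau(u))^n,\qquad n_*(\beta^*)\ge\frac1{2\tau(u)}.\tag{A.5}$$
Second, a small set of points is unlikely to meet a random thin slab.

**Lemma A.2.** *Let $B=e^{hp}$, $h_1<h_2<h$ and $s_0>0$. Let $\mathcal S\subset\mathbb R^p$ have at most $e^{h_1p}$ points. With probability tending to one over $u$,*
$$\tau(u)\le\exp\big(-e^{(h-h_2)p}\big)+\mathbb P(0<\|x\|\le s_0)+\tau_1(u),$$
*where $\tau_1\ge0$ and*
$$\mathbb E_u\tau_1(u)\le\frac{\sqrt p}B\,\mathbb E\big[\|x\|^{-1}\mathbb 1\{x\notin\mathcal S,\ \|x\|>s_0\}\big].$$

*Proof.* For fixed $x\neq0$ and $p\ge3$, the density of $\langle u,x\rangle$ is at most $\sqrt p/(2\|x\|)$. So, except with probability $e^{(h_1-h_2)p}\sqrt p/s_0$, every $x\in\mathcal S$ with $\|x\|>s_0$ has $|\langle u,x\rangle|\ge e^{-h_2p}$. These points give the first term. Let $\tau_1$ be the contribution to $\tau$ of the points $x\notin\mathcal S$ with $\|x\|>s_0$. The same density bound gives $\mathbb E_ue^{-B|\langle u,x\rangle|}\le\sqrt p/(B\|x\|)$. ∎

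### Proof of Theorem 4.5

Choose $H<h_1<h_2<h$, and let $\mathcal S=\{a:\mathbb P(x=a)\ge e^{-h_1p}\}$. This set has at most $e^{h_1p}$ points, and $\mathbb P(x\notin\mathcal S)\to0$ by the law of large numbers. By Lemma B.2(c), we can choose $s_0$ with $\mathbb P(0<\|x\|\le s_0)\le B^{-2}$. In Lemma A.2 we then have
$$B\,\mathbb E_u\tau_1\le\sqrt2\,\mathbb P(x\notin\mathcal S)+\frac{\sqrt p}{s_0}\,\mathbb P(\|x\|^2<p/2)\longrightarrow0,$$
because the last probability is exponentially small by Lemma B.2(b). Therefore $B\tau(u)\to0$ in probability.

The event in (3.1) with $\eta=1/B$ forces $x\ne0$, so its probability is at most $e^C\tau(u)$. This proves (a). For (b), we have $n\tau(u)=o(p)$, so (A.5) bounds the probability of non-existence from below by $e^{-o(p)}$. ∎

### Proof of Theorem 5.1

Choose $s_0>0$ smaller than the modulus of every nonzero value of $\xi$, so that $\mathbb P(0<\|x\|\le s_0)=0$. Let $\varepsilon>0$ be small. The bounds on $n_*$ below hold with probability tending to one.

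*Lower bounds.* Suppose that $h<\log k$. Let $\mathcal S$ consist of the points of the support whose coordinates have empirical entropy below $h-2\varepsilon$. The method of types [CK11, Chapter 2] gives
$$|\mathcal S|\le(p+1)^ke^{(h-2\varepsilon)p},\qquad\mathbb P(x\notin\mathcal S)\le(p+1)^ke^{-\mathcal E(h-2\varepsilon)p}.$$
Lemma A.2, Markov's inequality and (A.5) yield $\log n_*\ge(h+\mathcal E(h-2\varepsilon)-\varepsilon)p$.

If $h>\log k$, let $\mathcal S$ be the whole support and take $h_2=\log k+\varepsilon$. Then $\tau_1=0$, and $n_*\ge\frac12\exp(e^{(h-\log k-\varepsilon)p})$.

*A spanning set in the slab.* Let $q$ be a law on the support of $\mu$, and let $0<h_0<H(q)$. Put $J=H(q)+\mathrm{KL}(q\|\mu)+\varepsilon$ and $\mathcal Q=\{a:\mu^{\otimes p}(a)\ge e^{-Jp}\}$. We claim that, with probability tending to one,
$$\{a\in\mathcal Q:|\langle u,a\rangle|\le e^{-h_0p}\}\quad\text{spans }\mathbb R^p.\tag{A.6}$$

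To prove this, let $x\sim q^{\otimes p}$. The mean of $-\log\mu(\cdot)$ under $q$ is $J-\varepsilon$, so Hoeffding's inequality gives $\mathbb P(x\notin\mathcal Q)\le e^{-cp}$. Let $\sigma>0$ be the standard deviation of $q$, and let $\eta=e^{-h'p}$ with $h_0<h'<H(q)$. Apply Lemma A.1 to $x/\sigma$. Since $\langle g,\mathbf 1\rangle$ is standard normal, a large fixed $b_0$ makes its hypothesis hold with probability arbitrarily close to one. Moreover,
$$\mathbb E_g\,\mathbb P_x\big(x\notin\mathcal Q,\ 0<|\langle g,x\rangle|\le\sigma\eta\big)\le C\sqrt p\,\eta\,e^{-cp}.$$
By Markov's inequality, the inner probability is below $\eta/\kappa_1$ with probability tending to one.

On these events, fix a unit $v\perp g$ and one of the windows $\sigma\eta/2\le\pm\langle g,a\rangle\le\sigma\eta$. The lemma, applied to $v$ and to $-v$, shows that the window contains points $a\in\mathcal Q$ with each sign of $\langle v,a-\mathbb Ex\rangle$. When $\|g\|\ge1/2$, all these points belong to the set in (A.6).

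Suppose that a nonzero vector $\alpha g+\alpha'v$ is orthogonal to all of them. Then $\alpha'\ne0$, because $\langle g,a\rangle\ne0$ in the windows. On these points, $\langle v,a-\mathbb Ex\rangle$ is therefore an affine function of $\langle g,a\rangle$. But an affine function cannot change sign in each of two disjoint intervals. This proves (A.6).

*Upper bounds.* Choose a basis $a_1,\dots,a_p$ from the set in (A.6). Under the original model, each of the $2p$ labeled points $(0,a_j)$ and $(1,a_j)$ has probability at least
$$\rho=\tfrac12\exp\big(-Jp-e^{(h-h_0)p}\big).$$
A sample of size $\lceil\log(4p)/\rho\rceil$ contains all of them with probability at least $1/2$. In that case a separating vector must be orthogonal to every $a_j$, so the MLE exists. Thus
$$\log n_*\le Jp+e^{(h-h_0)p}+o(p).\tag{A.7}$$

There are three cases.

- If $h<H$, Corollary 4.3 gives $\log n_*\le hp+o(p)$ directly, and $\mathcal E(h)=0$.
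- If $H\le h<\log k$, let $q$ attain $\mathcal E(h+\varepsilon)$. Then $H(q)=h+\varepsilon$, since otherwise a small step toward $\mu$ would stay feasible and reduce the divergence. Taking $h_0=h$ in (A.7) gives $\log n_*\le(h+\mathcal E(h+\varepsilon)+3\varepsilon)p$.
- If $h>\log k$, take $q$ uniform and $h_0=\log k-\varepsilon$. Then $\log n_*\le O(p)+e^{(h-\log k+\varepsilon)p}$.

Letting $\varepsilon\to0$ and using the continuity of $\mathcal E$ completes the proof. ∎

## Appendix B. Auxiliary Lemmas

Lemmas B.1 and B.2 hold for any mean $m$.

**Lemma B.1 (Low frequencies).** *There are $0<\lambda\le\min\{1,1/(2K)\}$ and $t_0>0$, depending only on $K$, such that*
$$e^{\|\theta\|^2/4}\le M(\theta)\le e^{\|\theta\|^2}\le3\qquad\text{for }\|\theta\|\le\lambda .$$
*Put $T=t_0\sqrt p/2$ and $\chi_\theta(\omega)=\mathbb E_x[e^{i\omega\langle g,\bar x\rangle+\langle\theta,\bar x\rangle}]/M(\theta)$. For every $\varepsilon>0$ there is $c>0$ such that, for large $p$, with probability at least $1-e^{-cp}$,*
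$$\sup_{\theta\perp g,\ \|\theta\|\le\lambda}\ \int_{|\omega|\le T}\big|\chi_\theta(\omega)-e^{-\omega^2/2}\big|\,d\omega\le\varepsilon .$$

*Proof.* In this proof $C$ depends only on $K$. Let $L(s)=\log\mathbb Ee^{s(\xi-m)}$. For $|s|\le1/(2K)$, the law of $\xi-m$ tilted by $e^{s(\xi-m)}$ has mean $L'(s)$, variance $L''(s)$, and third absolute central moment at most $C$. In particular $|L'''(s)|\le C$, so
$$|L'(s)-s|\le Cs^2,\qquad|L''(s)-1|\le C|s|.$$
Choose $\lambda$ so that $1/2\le L''\le2$ on $[-\lambda,\lambda]$. Since $\log M(\theta)=\sum_jL(\theta_j)$, the bounds on $M$ follow. By Taylor's formula there is $t_0$ such that, for $|s|\le\lambda$ and $|t|\le t_0$, the characteristic function of the tilted law at $t$ has modulus at most $e^{-t^2/8}$.

Fix $\zeta\in(0,1)$. With probability at least $1-e^{-cp}$, the following three statements hold:

- $\|g\|_\infty\le\zeta$;
- $|\|g\|^2-1|\le\zeta$;
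- at least $p/2$ coordinates satisfy $1/2\le\sqrt p\,|g_j|\le2$.

The last one holds because each coordinate has this property with probability greater than $0.57$.

Tilting $x$ by $e^{\langle\theta,\bar x\rangle}$ keeps its coordinates independent. The third statement therefore gives $|\chi_\theta(\omega)|\le e^{-\omega^2/64}$ for $|\omega|\le T$. Because $\theta\perp g$, the tilted mean of $\langle g,\bar x\rangle$ equals $\sum_jg_j(L'(\theta_j)-\theta_j)$, which is at most $C\zeta$ in modulus. The tilted variance is $\sum_jg_j^2L''(\theta_j)$. It differs from $1$ by at most $\zeta+C\|g\|_\infty\|g\|\|\theta\|\le C\zeta$. The third absolute central moments of the summands add up to at most $C\sum_j|g_j|^3\le C\zeta$.

Replacing the summands one at a time by normal variables with the same means and variances now gives $|\chi_\theta(\omega)-e^{-\omega^2/2}|\le C\zeta(1+|\omega|^3)$. So the integral in the statement is at most
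$$\int_{\mathbb R}\min\big\{C\zeta(1+|\omega|^3),\ 2e^{-\omega^2/64}\big\}\,d\omega .$$
By dominated convergence, this is below $\varepsilon$ for small $\zeta$. ∎

**Lemma B.2 (Typical points).**

*(a) $\mathbb Ee^{\|\bar x\|/K}=e^{o(p)}$.*

*(b) For $0<h'<H$ there are $c,\delta>0$ such that, for large $p$, some set $\mathcal A_0\subset\{\sqrt{p/2}\le\|x\|\le p\}$ satisfies*
$$\mathbb P(x\notin\mathcal A_0)\le e^{-cp},\qquad\sup_{a\in\mathbb R^p}\mathbb P\big(x\in\mathcal A_0,\ \|x-a\|^2\le4\delta p\big)\le e^{-h'p}.$$

*(c) Under (Z), for every $h'>0$ there is $s_0>0$ with $\mathbb P(0<\|x\|\le s_0)\le e^{-h'p}$. Without (Z), this holds for $h'<-\log\mathbb P(\xi=0)$.*

*Proof.* Write $\xi_1,\dots,\xi_p$ for the coordinates of $x$.

(a) For $D>0$ we have $\|\bar x\|\le D\sqrt p+\sum_j|\xi_j-m|\mathbb 1\{|\xi_j-m|>D\}$. By dominated convergence, $\mathbb E\exp(|\xi-m|\mathbb 1\{|\xi-m|>D\}/K)\to1$ as $D\to\infty$. The claim follows by independence.

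(b) Fix $h''\in(h',H)$, and let
$$F(s)=\min\{D,\,-\log\mathbb P(|\xi-s|\le2r)\}.$$
As $r\downarrow0$ and $D\uparrow\infty$, this increases to $-\log\mathbb P(\xi=s)$. By monotone convergence, we can fix $r$ and $D$ with $\mathbb EF(\xi)>h''$. Define
$$\mathcal A_0=\Big\{x:\sum_jF(\xi_j)\ge h''p,\ \ \sqrt{p/2}\le\|x\|\le p\Big\}.$$
Each constraint fails with exponentially small probability. For the first, use Hoeffding's inequality. For the lower bound on the norm, apply Hoeffding's inequality to a truncation of $\xi^2$ whose mean exceeds $1/2$. For the upper bound, use (a).

Choose $\alpha\in(0,1/2)$ with $\alpha D+H_2(\alpha)\le h''-h'$, where $H_2$ is the binary entropy, and put $\delta=\alpha r^2/4$. If $\|x-a\|^2\le4\delta p$, then $|\xi_j-a_j|\le r$ for all $j$ outside a set $I$ of size at most $\alpha p$. There are at most $e^{H_2(\alpha)p}$ such sets.

Fix $I$, and suppose that some $z\in\mathcal A_0$ satisfies $|z_j-a_j|\le r$ for all $j\notin I$. If there is no such $z$, this $I$ contributes nothing. Otherwise,
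$$\prod_{j\notin I}\mathbb P(|\xi-a_j|\le r)\le\prod_{j\notin I}\mathbb P(|\xi-z_j|\le2r)\le\exp\Big(-\sum_{j\notin I}F(z_j)\Big)\le e^{-(h''-\alpha D)p}.$$
A union bound over $I$ proves (b).

(c) If $\mathbb P(\xi=0)<e^{-h'}$, choose $s_0$ with $\mathbb P(|\xi|\le s_0)\le e^{-h'}$. If $0$ is an isolated point of the support, the event has probability zero for small $s_0$. ∎

**Lemma B.3 (Observations in a slab).** *Let $u$ be $(\kappa,\eta_0)$-regular and let $\eta\in[\eta_0,1]$. There is $C=C(\kappa)$ such that, if $n\ge C(p+t)/\eta$, then with probability at least $1-e^{-t}/2$, every unit $v\perp u$ satisfies*
$$\#\{i\le n:\eta/4\le\langle u,x_i\rangle\le\eta,\ \langle v,x_i\rangle\ge1/\kappa\}\ge\frac{n\eta}{4\kappa^3}.$$

*Proof.* Let $W=\{x:\eta/4\le\langle u,x\rangle\le\eta\}$. By (R1) and (R2), $\eta/\kappa\le\mathbb P(W)\le\kappa\eta$. By Chernoff's bound, the number $N$ of observations in $W$ is at least $n\eta/(2\kappa)$, except with probability $e^{-n\eta/(8\kappa)}\le e^{-t}/4$.

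Given their indices, these observations are i.i.d. from the law of $x$ conditioned on $W$. Under that law, each halfspace $\{\langle v,x\rangle\ge1/\kappa\}$ has probability at least $\kappa^{-2}$. Halfspaces have VC dimension $p+1$, so the expected largest deviation of their empirical frequencies is $O(\sqrt{p/N})$ [Ver18, Theorem 8.3.23]. By the bounded differences inequality, with probability at least $1-e^{-t}/4$ this deviation is $O(\sqrt{(p+t)/N})$. For large $C$ it is at most $1/(2\kappa^2)$, and then each count is at least $N/(2\kappa^2)$. ∎
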